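# A short proof of strong convergence of a perturbed iteration for Lipschitz pseudocontractive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhu, Kang and Liou proved strong convergence of a perturbed anchored iteration for a Lipschitz pseudocontractive self-mapping of a closed convex set, assuming that a fixed point exists. Their space is reflexive with a uniformly Gâteaux differentiable norm, the closed bounded convex subsets of the domain have the fixed point property, and the parameters satisfy three control conditions. We give a short proof under the same hypotheses, which includes the existence and convergence of the approximating path and the identification of the limit. It uses no duality mapping, Banach limit or subsequence, and no preliminary bound on the iterates. A supplementary argument removes reflexivity when the other hypotheses are kept.

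*Keywords:* Pseudocontractive mapping, strong convergence, asymptotic center, sunny nonexpansive retraction.

*2010 MSC:* 47H06, 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$. For $T:K\to K$, write $F(T)$ for the set of fixed points and put $A=I-T$. The mapping $T$ is *pseudocontractive* if

$$\|x-y\|\le\|x-y+r(Ax-Ay)\|,\qquad x,y\in K,\ r>0. \tag{1.1}$$

We say that $K$ has the *hereditary fixed point property* if every nonexpansive self-mapping of a nonempty closed bounded convex subset of $K$ has a fixed point.

Fixed points of pseudocontractive mappings can be approximated along an implicit path. The basic result outside Hilbert space is due to Reich [14]. Morales and Jung [12] proved a version that contains the following statement.

**Theorem 1.1.** *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $K$ have the hereditary fixed point property. Let $T:K\to K$ be continuous and pseudocontractive with $F(T)\neq\emptyset$. For each $u\in K$, the equation $y_t=tTy_t+(1-t)u$ defines a path in $K$ that converges strongly to a fixed point of $T$ as $t\uparrow1$.*

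Among explicit methods, the Mann iteration can fail even when $T$ is Lipschitz [4]. Bruck [3] introduced an anchored iteration in Hilbert space and proved convergence by comparing it with the path. Chidume and Zegeye [6] and Chidume and Udomene [5] treated anchored iterations in Banach spaces. Yao, Zhu, Kang and Liou [17] allowed the anchor to be perturbed:

$$x_{n+1}=\beta_nu_n+(1-\beta_n)\bigl(\alpha_nTx_n+(1-\alpha_n)x_n\bigr),\qquad u_n\to u. \tag{1.2}$$

Their theorem is Theorem 3.1 below. Its proof bounds $\{x_n\}$ by induction, makes further estimates with the duality mapping, and then quotes Theorem 1.1 and a lemma of Xu [16].

Much of the difficulty lies in Theorem 1.1. The simplest argument we know for convergence of the path is that of Morales [11], presented for uniformly smooth spaces in [9, Section 3]; see also [15, Section 3.1]. It finds a fixed point $q$ in the asymptotic center [7] of a sequence on the path. It then moves $q$ towards $u$ and uses uniform continuity of the duality mapping to extract a convergent subsequence. A further argument shows that all subsequential limits agree.

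**Question 1.2.** *Can the theorem of [17], including the convergence of the path, be proved directly from (1.1) and the definition of the norm's differentiability?*

We give such a proof. The asymptotic center and the displacement of $q$ towards $u$ are taken from Morales's argument. The comparison of the iterates with the path follows [3, 6, 17], and applying (1.1) at the new iterate is a device familiar from strongly pseudocontractive mappings; see Liu [10]. There are two simplifications.

- One elementary inequality, Lemma 2.2, applies to all points of the path at once. It shows that the asymptotic radius of the whole path is zero, so there are no subsequences to extract or compare. It also gives uniqueness of the limiting retraction.
- The discretization error is bounded in terms of the distance from the iterate to the path. This gives a single linear recursion and makes the boundedness induction unnecessary.

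The proof of Theorem 3.1 uses only two outside facts. One is Banach's contraction principle. The other is that a continuous, convex, coercive function on a nonempty closed convex subset of a reflexive space attains its minimum.

## 2. Preliminaries

A retraction $Q$ of $K$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in K$, $t\ge0$ and $Qu+t(u-Qu)\in K$.

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each unit vector $y$, the quotient $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x$. In that case, for fixed $w\in E$ and $\delta>0$,

$$\|v+hw\|+\|v-hw\|=2\|v\|+o(h)\quad\text{as }h\downarrow0,\text{ uniformly for }\|v\|\ge\delta. \tag{2.1}$$

To see this when $w\ne0$, subtract the quotients at $t$ and $-t$, with $x=v/\|v\|$, $y=w/\|w\|$ and $t=h\|w\|/\|v\|\le h\|w\|/\delta$.

We need two lemmas. The first is the standard construction of the resolvent.

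**Lemma 2.1.** *Let $T:K\to K$ be pseudocontractive and $L$-Lipschitz. For $r>0$ and $u\in K$, the equation $z+rAz=u$ has a unique solution $z=J_ru$ in $K$, and*

$$\|J_ru-y\|\le\|u-y-rAy\|,\qquad y\in K. \tag{2.2}$$

*The mapping $J_r$ is nonexpansive, and $F(J_r)=F(T)$.*

*Proof.* By (1.1), any solution satisfies (2.2). This gives uniqueness and shows that $J_r$ is nonexpansive wherever it is defined. Also, $J_ry=y$ exactly when $Ay=0$.

For existence, choose $s\in(0,r]$ with $sL<1$. The mapping $z\mapsto(u+sTz)/(1+s)$ is a contraction of $K$, and its fixed point is $J_su$. Thus $J_s$ is defined on all of $K$. Hence $z\mapsto J_s\bigl(\frac sru+(1-\frac sr)z\bigr)$ is a contraction of $K$. Its fixed point satisfies $sAz=\frac sr(u-z)$, as required. □

Roughly, the second lemma says that if moving $z$ towards $u$ does not bring it closer to $q$, then moving $q$ towards $u$ brings it closer to $z$. The step length can be chosen independently of $z$.

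**Lemma 2.2.** *Let the norm of $E$ be uniformly Gâteaux differentiable, and let $u,q\in E$ and $R>0$. There is $h\in(0,1)$ such that the point $q_h=q+h(u-q)$ satisfies*

$$\|z-q_h\|\le\max\{\|z-q\|,R\}-hR/4$$

*for every $z\in E$ with*

$$\|z-q\|\le\|z+s(u-z)-q\|\quad\text{for all }s\in(0,1). \tag{2.3}$$

*Proof.* Put $w=u-q$. By (2.1), choose $h\in(0,1)$ such that $h\|w\|\le R/4$ and

$$\|v+hw\|+\|v-hw\|\le2\|v\|+hR/4\quad\text{whenever }\|v\|\ge R/2.$$

Let $v=z-q$, so that $z-q_h=v-hw$. If $\|v\|<R/2$, then $\|v-hw\|\le3R/4\le R-hR/4$. Suppose that $\|v\|\ge R/2$. Condition (2.3) with $s=h/(1+h)$ reads $\|v+hw\|\ge(1+h)\|v\|$, and so

$$\|v-hw\|\le(1-h)\|v\|+hR/4\le\|v\|-hR/4.\qquad\square$$

## 3. Main Results

**Theorem 3.1** ([17, Theorem 3.1]). *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm. Let $K\subset E$ be nonempty, closed and convex, with the hereditary fixed point property. Let $T:K\to K$ be pseudocontractive and $L$-Lipschitz with $F(T)\ne\emptyset$. Suppose that $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

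(C1) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

(C2) $\beta_n/\alpha_n\to0$ *and* $\alpha_n^2/\beta_n\to0$;

(C3) $\dfrac1{\beta_n}\left|\dfrac{1-\beta_{n-1}}{1-\beta_n}-\dfrac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right|\to0$.

*Then there is a unique sunny nonexpansive retraction $Q$ of $K$ onto $F(T)$. For every $x_1\in K$ and every sequence $\{u_n\}\subset K$ with $u_n\to u\in K$, the sequence defined by (1.2) converges strongly to $Qu$.*

*Proof.* **Step 1. For each $u\in K$, the path $z_r=J_ru$ converges to a point of $F(T)$ as $r\to\infty$.**

For $p\in F(T)$ we have $\|z_r-p\|\le\|u-p\|$. Hence $M=\sup_{r>0}\|u-z_r\|$ is finite, and $\|Az_r\|\le M/r$. Define

$$\varphi(y)=\limsup_{r\to\infty}\|z_r-y\|,\qquad y\in K.$$

This function is convex and $1$-Lipschitz, and $\varphi(y)\ge\|u-y\|-M$. By reflexivity, its minimizers form a nonempty closed bounded convex set $C\subset K$. By (2.2),

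$$\|J_1y-z_r\|\le\|y-z_r\|+M/r,\qquad\text{so}\qquad\varphi(J_1y)\le\varphi(y). \tag{3.1}$$

Thus the nonexpansive mapping $J_1$ maps $C$ into itself, and it has a fixed point $q\in C\cap F(T)$.

Since $Aq=0$ and $rAz_r=u-z_r$, inequality (1.1) with parameter $sr$ shows that every $z_r$ satisfies (2.3). If $R=\varphi(q)$ were positive, Lemma 2.2 would give a point $q_h\in K$ with

$$\varphi(q_h)\le R-hR/4, \tag{3.2}$$

contradicting $q\in C$. Hence $\varphi(q)=0$, which means that $z_r\to q$.

**Step 2. The mapping $Qu=\lim_{r\to\infty}J_ru$ is the unique sunny nonexpansive retraction onto $F(T)$.**

Each $J_r$ is nonexpansive and fixes $F(T)$ pointwise, so $Q$ is a nonexpansive retraction onto $F(T)$. Let $q=Qu$, and let $v=q+t(u-q)\in K$ with $t>0$. By (2.2),

$$\|J_{tr}v-z_r\|\le\|v-z_r-t(u-z_r)\|=|1-t|\,\|q-z_r\|\to0.$$

Thus $Qv=q$, and $Q$ is sunny.

Uniqueness is classical [1], and it also follows from Lemma 2.2. Let $P$ be a sunny nonexpansive retraction of $K$ onto $F(T)$, and put $p=Pu$. Since $P(p+s(u-p))=p$ for $s\in(0,1)$ and $Pq=q$, the point $z=p$ satisfies (2.3). If $R=\|p-q\|$ were positive, Lemma 2.2 would give the contradiction

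$$R=\|Qp-Qq_h\|\le\|p-q_h\|<R.$$

**Step 3. The iterates follow the path.**

Put $r_n=(1-\beta_n)\alpha_n/\beta_n$ and $y_n=J_{r_n}u$. By (C1) and (C2), $r_n\to\infty$, so $y_n\to Qu$. Multiplying (C3) by $(1-\beta_n)/(1-\beta_{n-1})\to1$ gives $|1-r_n/r_{n-1}|=o(\beta_n)$. Therefore, by (2.2),

$$\|y_n-y_{n-1}\|\le\|u-y_{n-1}-r_nAy_{n-1}\|\le M\left|1-\frac{r_n}{r_{n-1}}\right|=o(\beta_n). \tag{3.3}$$

Define $B_nx=\beta_n(x+r_nAx-u)$ for $x\in K$, and put $e_n=\beta_n(u_n-u)$. The iterates lie in $K$ by convexity, and

$$x_{n+1}=x_n-B_nx_n+e_n,\qquad B_ny_n=0,\qquad\|e_n\|=o(\beta_n).$$

The mapping $B_n$ is Lipschitz with constant $c_n=\beta_n+(1+L)\alpha_n$, and $c_n^2=o(\beta_n)$ by (C1) and (C2). In particular,

$$\|x_{n+1}-x_n\|\le c_n\|x_n-y_n\|+\|e_n\|.$$

Apply (1.1) to $x_{n+1}$ and $y_n$ with parameter $\beta_nr_n/(1+\beta_n)$. This gives

$$\begin{aligned}
(1+\beta_n)\|x_{n+1}-y_n\|&\le\|x_{n+1}-y_n+B_nx_{n+1}\|\\
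&=\|x_n-y_n+e_n+B_nx_{n+1}-B_nx_n\|\\
&\le(1+c_n^2)\|x_n-y_n\|+(1+c_n)\|e_n\|.
\end{aligned} \tag{3.4}$$

For large $n$ we have $(1+c_n^2)/(1+\beta_n)\le1-\beta_n/2$. So, by (3.3) and (3.4), the numbers $d_n=\|x_n-y_{n-1}\|$ satisfy

$$d_{n+1}\le(1-\beta_n/2)d_n+o(\beta_n).$$

Given $\varepsilon>0$, it follows that $d_{n+1}-\varepsilon\le(1-\beta_n/2)(d_n-\varepsilon)$ for all large $n$. Since $\sum_n\beta_n=\infty$, the product of the factors $1-\beta_n/2$ tends to zero, and so $\limsup_n d_n\le\varepsilon$. Thus $d_n\to0$ and $x_n\to Qu$. □

*Remark 3.2.* Theorem 3.1 remains true without reflexivity if all its other hypotheses are kept. Reflexivity was used only to minimize $\varphi$ in Step 1. It can be replaced by Ekeland's principle [8] and an invariant-set argument in the spirit of Bruck [2].

The principle states that if $f\ge0$ is a finite lower semicontinuous function on a nonempty complete metric space $(X,d)$ and $\varepsilon>0$, then some $q\in X$ satisfies $f(q)\le f(p)+\varepsilon d(p,q)$ for all $p\in X$. Apply it to $\varphi$ on the closed set $F(T)$, with $\varepsilon\le1/8$, and put $R=\varphi(q)$.

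If $R>0$, then (3.2) holds as before. The set

$$D=\{y\in K:\varphi(y)\le\varphi(q_h),\ \|y-q\|\le h\|u-q\|\}$$

contains $q_h$ and is closed, bounded and convex. It is invariant under $J_1$, by (3.1) and $J_1q=q$. Hence it contains some $p\in F(T)$. Using $\|u-q\|\le M+R$, we obtain

$$R\le\varphi(p)+\varepsilon\|p-q\|\le R-hR/4+\varepsilon h(M+R).$$

Thus $R\le8\varepsilon M$, which also holds if $R=0$. Consequently $\limsup_{r,s\to\infty}\|z_r-z_s\|\le16\varepsilon M$. Since $\varepsilon$ is arbitrarily small, $z_r$ converges, and its limit lies in $F(T)$ because $Az_r\to0$. Steps 2 and 3 are unchanged.

*Remark 3.3.* The recent preprint [13] states that every nonexpansive self-mapping of a nonempty closed bounded convex subset of a reflexive space has a fixed point. That result would make the hereditary fixed point property automatic in Theorem 3.1. It is not used here.
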